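# Policy Metrics with Estimable Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity of one statistical parameter to another depends on a Riemannian metric on the model. This paper asks which metrics have sensitivities that can be estimated when no bounds are placed on the sampling density. On a $d$-dimensional torus, we consider metrics whose local counterfactuals respect positivity. If such a metric is separable across locations and its sensitivities have uniformly consistent estimators, then it is of Wasserstein–Fisher–Rao type: policy reweights individuals and moves them. Without separability, suppose sensitivities over a $C^s$ ball of outcomes are bounded and uniformly estimable at a polynomial rate faster than $n^{-4s/d}$. Then they split into a term of the same type, with measure coefficients, and an interaction that has approximately low rank and is negligible at short range. The exponent is sharp for $0<s\le\min(1,d/8)$. For metrics on $[0,1]$ that are equivalent to the information metric and continuous in operator norm, pointwise root-$n$ estimability permits at each distribution exactly the gradient operators of the form multiplication plus compact.

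## 1. Introduction

A counterfactual exercise needs a rule for changing the population, and the effect of that rule must be recoverable from data. Empirical work relies heavily on two rules. One reweights observations, as in DiNardo, Fortin and Lemieux (1996) [6]. The other shifts them, as in Firpo, Fortin and Lemieux (2009) [9]. It is natural to ask whether this short list is a matter of habit or of necessity.

Mukhin (2018) [17] gives a language for the question. Building on the sensitivity measure studied by Andrews, Gentzkow and Shapiro (2017) [1], he lets the researcher choose a *policy metric* on the model. The sensitivity $\partial_\nu\psi$ is the derivative of a target $\psi$ along the policy gradient of a control $\nu$. The information metric gives the asymptotic covariance, and other metrics give other counterfactuals. That paper proves consistency for a known gradient operator and for one family of multiplication operators. It leaves open estimation for metrics that depend on the unknown distribution in a general way.

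We show that estimability severely restricts the choice of metric. It is enough to look at means. For $\psi(P)=Pf$ and $\nu(P)=Ph$, write
$$G_P(f,h)=\partial_\nu\psi(P).$$
The information (Fisher–Rao) metric has $G_P(f,h)=\mathrm{Cov}_P(f,h)$ and reweights. The Wasserstein metric has $G_P(f,h)=P[\nabla f\cdot\nabla h]$ and shifts.

Our first two results concern the model of all smooth positive densities on a torus, with no common bound on the densities or their derivatives. They assume *feasibility*: a nonnegative mean that is close to zero responds little to policy.

1. **Separable metrics** (Theorem 6). Suppose sensitivity is the integral of a differential expression in $f$, $h$ and the density, up to a term of bounded rank. If it has uniformly consistent estimators, the integral is a population average of a fixed quadratic form in values and gradients. Among separable metrics invariant under isometries, exactly the family
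$$\alpha\,\mathrm{Cov}_P(f,h)+\beta\,P[\nabla f\cdot\nabla h],\qquad\alpha,\beta\ge0,$$
survives (Corollary 7).

2. **General metrics** (Theorems 10 and 11). Drop separability, and suppose sensitivities are bounded over a ball of $C^s$ outcomes. If the sensitivity of waves of frequency $\xi$ behaves like $|\xi|^{2\sigma}$, with $\sigma>-d/2$ and $\sigma\notin\{0,1\}$, then the minimax risk is at least of order $n^{-4(s-\sigma)/d}$. The two exceptional orders are those of Fisher–Rao and Wasserstein. Any polynomial rate faster than $n^{-4s/d}$ forces a unique splitting into a reweighting-and-transport term and a long-range interaction of approximately low rank. A root-$n$ rate suffices when $d>8s$.

The third result needs neither smoothness nor uniformity.

3. **Regular metrics** (Theorem 13). On the model of all positive densities on $[0,1]$, let the metric be equivalent to the information metric, as in [17], and continuous in operator norm. If sensitivities of bounded means are estimable at a common rate, pointwise in $P$, then every gradient operator is a multiplication plus a compact operator. Conversely, every such operator occurs, at any given $P$, in a metric with root-$n$ estimable sensitivities. So the multiplication operator that [17] offers as a tractable example is the only possibility, up to a compact term.

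The structure in the second and third results is necessary for estimability, but does not by itself make a given metric estimable. Known bounds on the density and its smoothness can also make other metrics estimable.

The paper connects three literatures. Chentsov (1982) [4] and Bauer, Bruveris and Michor (2016) [2] characterize the information metric by invariance, which excludes transport. We use estimability instead, and I know of no earlier classification of this kind.

The metrics that emerge are familiar. Otto (2001) [19] developed the Wasserstein calculus. Its combination with Fisher–Rao is due to Kondratyev, Monsaingeon and Vorotnikov (2016) [12], Chizat et al. (2018) [5], and Liero, Mielke and Savaré (2018) [14]. Metrics with interactions appear in Erbar (2014) [8] and Liu (2017) [15]. Namkoong (2026) [18] and Jaffe et al. (2026) [10] study sensitivity in the Wasserstein and Wasserstein–Fisher–Rao geometries, which they take as given.

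Limits on estimating particular nonlinear functionals of a density are due to Donoho (1988) [7], Ritov and Bickel (1990) [20], and Birgé and Massart (1995) [3]. We borrow their comparison of a distribution with random rough alternatives. The first half of Theorem 6 is a statistical version of the principle that weakly continuous integral functionals are affine, see Tartar (1979) [21]. Baire category enters estimation theory with Le Cam and Schwartz (1960) [13]. Our main step is to combine sparse alternatives with feasibility, so that locality of the metric becomes a conclusion.

Section 2 sets up the problem. Section 3 treats separable metrics, Section 4 general metrics, and Section 5 regular metrics. Section 6 gives examples, including the one that shows sharpness.

## 2. Econometric introduction to estimable metrics

Except in Section 5, the sample space is $\mathbb T=\mathbb R^d/\mathbb Z^d$, and the model $\mathcal P$ consists of all distributions $P$ with a smooth positive density $p$. Write $Jf=(f,\nabla f)\in\mathbb R^{1+d}$, with coordinates numbered from $0$. Let $v$ be the volume of the unit ball. Let $\theta_\epsilon$ be a smooth probability density supported in the ball of radius $\epsilon$ about the origin. Positive constants $c,C$ may change from line to line.

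**Definition 1.** A *sensitivity form* assigns to each $P\in\mathcal P$ a symmetric positive semidefinite bilinear form $G_P$ on $C^\infty(\mathbb T)$. We require that $G_P(1,1)=0$ and that $G_P(f,h)$ be continuous in $p$ for the $C^\infty$ topology. The form is *estimable* if, for every $f,h$, there are estimators $T_n$ with
$$\sup_{P\in\mathcal P}P^n\{|T_n-G_P(f,h)|>\eta\}\to0\quad\text{for every }\eta>0 .$$

A policy metric $g$ gives $G_P(f,h)=g_P(\nabla^g\psi,\nabla^g\nu)$. Sensitivities of other functionals are obtained by inserting their influence functions for $f$ and $h$.

**Assumption 2** (Feasibility). If $h\ge0$ is smooth and $P_kh\to0$, then $G_{P_k}(h,h)\to0$.

To see why this is needed, take $Ph$ as both control and target. A policy of size $t$ that lowers it has local counterfactual value $Ph-tG_P(h,h)$. If Assumption 2 fails, then for every $t>0$ this value is negative at some $P$.

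**Lemma 3.** *Let Assumption 2 hold, and let $P_k$ converge weakly to a distribution on a finite set $S$. If $Jf=0$ on $S$, then $G_{P_k}(f,f)\to0$.*

*Proof.* Take a smooth $u$ that is positive off $S$ and equals $|x-y|^2$ near each $y\in S$. Then $|f|\le Cu$. The functions $Cu\pm f$ are nonnegative and vanish on $S$, so Assumption 2 applies to both. Their difference is $2f$. Conclude by the triangle inequality for the seminorm defined by $G_{P_k}$. ∎

For $Y=(Y_1,\dots,Y_m)$ and a sequence $\epsilon=\epsilon_m\downarrow 0$, define the mollified empirical distribution $P_Y$ by
$$p_Y=\epsilon+\frac{1-\epsilon}{m}\sum_{i=1}^m\theta_\epsilon(\cdot-Y_i).$$
The next lemma says that the plug-in estimator is consistent whenever any estimator is uniformly consistent.

**Lemma 4.** *If $G$ is estimable and $Y\sim P^m$, then $G_{P_Y}(f,h)\to G_P(f,h)$ in probability.*

*Proof.* Given $Y$, draw $n$ observations from $P_Y$, first choosing an index $i$ for each. The indices are distinct with probability at least $1-n^2/m$. In that case the observations are marginally i.i.d. with density $\epsilon+(1-\epsilon)p*\theta_\epsilon$. So for fixed $n$ their marginal law tends to $P^n$ in total variation. Comparing both sensitivities with $T_n$ gives
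$$\limsup_m\Pr\{|G_{P_Y}(f,h)-G_P(f,h)|>2\eta\}\le2\sup_{Q\in\mathcal P}Q^n\{|T_n-G_Q(f,h)|>\eta\}.$$
Let $n\to\infty$. ∎

## 3. Separable metrics

**Definition 5.** A *differential form* is an expression
$$\Gamma_p(f,h)=\int\sum_{|\mu|,|\mu'|\le k}a_{\mu\mu'}\big(x,(D^\lambda p(x))_{|\lambda|\le k}\big)\,D^\mu f\,D^{\mu'}h\,dx,$$
with coefficients $a_{\mu\mu'}=a_{\mu'\mu}$ that are smooth where $p>0$. A sensitivity form *has $N$ aggregates* if $G_P=\Gamma_p+K_P$, where $K_P$ has rank at most $N$ for every $P$. It is *separable* if $\Gamma_p\ge0$ and
$$G_P(f,f)=\min_{c\in\mathbb R}\Gamma_p(f-c,f-c).$$

The constant $c$ is the Lagrange multiplier for conservation of mass. A separable form has one aggregate.

**Theorem 6** (Classification). *Let $G$ be estimable and have $N$ aggregates.*

*(a) The map $p\mapsto\Gamma_p$ is affine on $\mathcal P$.*

*(b) Under Assumption 2, there is a smooth field $a(x)$ of positive semidefinite matrices, not depending on $P$, such that*
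$$\Gamma_p(f,h)=\int Jf^{\,T}a\,Jh\,dP.\tag{1}$$

*Conversely, let $a$ be such a field, with $a_{00}$ everywhere positive or identically zero. Then the separable form defined by (1) is feasible and is estimable at rate $n^{-1/2}$, uniformly on $\mathcal P$.*

When $a$ is invertible, (1) describes the following policy. The individual at $x$ receives a growth rate $u_0(x)$ and a velocity $(u_1,\dots,u_d)(x)$, at total cost $\int u^Ta^{-1}u\,dP$. This is a Wasserstein–Fisher–Rao metric with variable coefficients.

*Proof.* We use two facts. First, a pointwise limit of forms of rank at most $r$ has rank at most $r$, because minors converge. Second, a form $\int f\,Dh\,dx$, with $D$ a differential operator with smooth coefficients, has finite rank only if it is zero. Indeed, a nonzero $D$ acts nontrivially on infinitely many disjoint balls.

(a) Fix $P,P'$ and let $\bar P=(P+P')/2$. Draw independent $Y\sim P^m$ and $Y'\sim P'^m$. For each $i$, exchange $Y_i$ and $Y_i'$ with probability one half. This gives samples $Z$ and $Z'$, each with law $\bar P^m$.

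Take $\epsilon=m^{-3}$. With probability tending to one, the $2m$ closed $\epsilon$-balls about the sample points are disjoint. Then, near every point of $\mathbb T$, the unordered pairs $\{p_Y,p_{Y'}\}$ and $\{p_Z,p_{Z'}\}$ coincide. Hence
$$\Gamma_{p_Y}+\Gamma_{p_{Y'}}=\Gamma_{p_Z}+\Gamma_{p_{Z'}},$$
and $G_{P_Y}+G_{P_{Y'}}-G_{P_Z}-G_{P_{Z'}}$ has rank at most $4N$. By Lemma 4, so does $G_P+G_{P'}-2G_{\bar P}$. Thus $\Gamma_p+\Gamma_{p'}-2\Gamma_{\bar p}$ has finite rank and is zero. Continuity along segments gives (a).

(b) By (a), $\Gamma_p=\Gamma_1+\frac d{dt}\Gamma_{1+t(p-1)}|_{t=0}$. Integrating by parts to remove derivatives from $p$, we obtain
$$\Gamma_p(f,h)=\Gamma^0(f,h)+\int\gamma_x(f,h)\,dP(x).$$
Here $\Gamma^0$ is a differential form that does not depend on $p$. Each $\gamma_x$ is a symmetric form in finitely many derivatives of $f,h$ at $x$, with coefficients smooth in $x$.

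Let $P_k$ converge weakly to the uniform distribution on a finite set $S$. Then
$$\Gamma_{p_k}\to\Gamma^S:=\Gamma^0+|S|^{-1}\sum_{y\in S}\gamma_y .$$
By Lemma 3, $\Gamma^S$ has rank at most $N$ on $\mathcal F_S=\{f:Jf=0\text{ on }S\}$. Since $G_{P_k}\ge0$, the form $\Gamma^S$ is not negative definite on any subspace of dimension $N+1$.

Restricting to functions supported away from $S$ shows that $\Gamma^0=0$. Now use functions with disjoint supports near the points of $S$. Since $S$ is arbitrary, there are at most $N$ points $y$ at which $\gamma_y$ is nonzero on $\mathcal F_{\{y\}}\times\mathcal F_{\{y\}}$. Likewise, there are at most $N$ points at which it is not positive semidefinite. By continuity there are no points of either kind. The Cauchy–Schwarz inequality then shows that $\gamma_y(f,h)$ depends only on $Jf(y)$ and $Jh(y)$. This is (1).

For the converse, a smooth $h\ge0$ satisfies $|\nabla h|^2\le Ch$ by Taylor's formula. So $G_P(h,h)\le C\,Ph$, and Assumption 2 holds. If $a_{00}\equiv0$, then $G_P(f,h)$ is a bounded mean. Otherwise, with $a_0$ the top row of $a$,
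$$G_P(f,h)=P[Jf^TaJh]-P[a_0Jf]\,P[a_0Jh]/P[a_{00}].$$
This is a smooth function of four bounded means, with denominator bounded away from zero. Its sample analogue is uniformly root-$n$ consistent. ∎

**Corollary 7** (A Chentsov theorem from estimability). *A sensitivity form is separable, feasible, estimable and invariant under the isometries of $\mathbb T$ if and only if, for some $\alpha,\beta\ge0$,*
$$G_P(f,h)=\alpha\,\mathrm{Cov}_P(f,h)+\beta\,P[\nabla f\cdot\nabla h].\tag{2}$$

*Proof.* By the second fact above, $G$ determines $\Gamma$, and hence the field $a$ in (1). So $a$ is invariant. Translations make it constant, coordinate reflections make it diagonal, and coordinate permutations make it $\mathrm{diag}(\alpha,\beta,\dots,\beta)$. Minimizing over $c$ gives (2). The converse follows from Theorem 6. ∎

## 4. Geometry of estimable sensitivity

We now assume no formula for $G$. Fix a real $s\ge0$, and let $\|f\|_s$ be the $C^s$ norm, understood as a Hölder norm when $s$ is not an integer. For a bilinear form $B$, let $\|B\|=\sup\{|B(f,h)|:\|f\|_s,\|h\|_s\le1\}$.

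**Assumption 8** (Order at most $s$). $\sup_{P\in\mathcal P}\|G_P\|<\infty$.

The minimax risk is
$$R_n=\sup_{\|f\|_s,\|h\|_s\le1}\ \inf_{T_n}\ \sup_{P\in\mathcal P}E_P|T_n-G_P(f,h)| .$$
The estimator may depend on $f$ and $h$ in any way. Constants in this section may depend on $G,P,d,s$, but not on the scale $\delta$.

### 4.1 Sparse populations.

A sample of size about $\delta^{-d/2}$ cannot reliably distinguish $P$ from a random population whose members are more than $\delta$ apart. In such a population, feasibility leaves only individual responses and interactions at distances above $\delta$.

**Lemma 9.** *Let Assumptions 2 and 8 hold and fix $P$. There is $c_0>0$ such that, for all small $\delta$ and $n=\lfloor c_0\delta^{-d/2}\rfloor$, there is a form $B_\delta=L_\delta+K_\delta$ with $\|G_P-B_\delta\|\le24R_n$, where*
$$L_\delta(f,h)=\int Jf^Ta_\delta Jh\,dx,\qquad K_\delta(f,h)=\iint Jf(x)^Tk_\delta(x,y)Jh(y)\,dx\,dy .$$
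*The field $a_\delta$ is bounded and positive semidefinite. The kernel satisfies $|k_\delta|\le C\delta^{-2d-2s}$ and vanishes for $|x-y|\le\delta$. If $s<1$, only the $(0,0)$ entries of $a_\delta$ and $k_\delta$ are nonzero.*

*Proof. Step 1: the population.* Take a Poisson process on $\mathbb T$ with intensity $\delta^{-d}$. Let $S$ be the set of its points that have no other point within distance $\delta$. This is the hard-core process of Matérn (1960) [16], and its intensity is $e^{-v}\delta^{-d}$. For $\epsilon<\delta/10$, put
$$q=p\cdot\Big[\epsilon+(1-\epsilon)e^{v}\delta^d\sum_{y\in S}\theta_\epsilon(\cdot-y)\Big],\qquad Z=\int q .$$
Let $Q\in\mathcal P$ have density $q/Z$.

We have $Eq(x)=p(x)$. Values of $q$ at points that are pairwise more than $3\delta$ apart are independent. Since $S$ is $\delta$-separated, every ball of radius $3\delta$ has $q$-mass at most $C\delta^d$. Therefore $EZ=1$ and
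$$\operatorname{Var}Z\le E\iint_{|x-y|\le3\delta}q(x)q(y)\,dx\,dy\le C\delta^d .$$

Let $D\subset\mathbb T^n$ consist of the tuples whose entries are pairwise more than $3\delta$ apart. Choose $c_0$ small. By Chebyshev's inequality, the event $\mathcal E=\{|Z-1|\le1/(2n)\}$ has probability at least $1/2$. On this event, $1/2\le Z^n\le2$ and $Q^n(D)\ge1-Cn^2\delta^d\ge1/2$. So the weight $V=1_{\mathcal E}Z^nQ^n(D)$ satisfies $V\le2$ and $EV\ge1/8$.

*Step 2: comparison.* Let $T$ estimate $G(f,h)$ with maximal risk $r$. Suppress $f,h$ from the notation. The triangle inequality gives
$$E\big[V|G_Q-G_P|\big]\le E\Big[1_{\mathcal E}Z^n\!\int|T-G_Q|\,dQ^n\Big]+\int_D|T-G_P|\,E\prod_{i=1}^n q(x_i)\,dx\le3r,$$
because $E\prod q(x_i)=\prod p(x_i)$ on $D$. The weight $W=V/EV\le16$ does not depend on $f,h$, and
$$\big|G_P(f,h)-E[W\,G_Q(f,h)]\big|\le24R_n\|f\|_s\|h\|_s .\tag{3}$$

*Step 3: reduction to values and gradients.* Let $\chi$ be smooth, equal to one near zero, and supported in the ball of radius $1/2$. For $y\in S$ and $1\le i\le d$, define
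$$b_{y,0}(x)=\chi((x-y)/\delta),\qquad b_{y,i}(x)=(x_i-y_i)\,b_{y,0}(x).$$
If $s<1$, set $b_{y,i}=0$ for $i\ge1$ instead. In either case $\|b_{y,i}\|_s\le C\delta^{-s}$. Put $If=\sum_{y\in S}Jf(y)\cdot b_y$.

Let $\epsilon\to0$ with the Poisson process fixed. If $S$ is empty, then $W=0$. Otherwise we claim that $G_Q(f-If,f-If)\to0$. For $s\ge1$ this is Lemma 3. For $s<1$, first subtract $\sum_{y\in S}\nabla f(y)\cdot(x-y)\chi((x-y)/\eta)$ and apply Lemma 3. The subtracted function has $C^s$ norm tending to zero with $\eta$, so Assumption 8 gives the claim.

By Cauchy–Schwarz and dominated convergence, for each $f,h$,
$$E[W\,G_Q(f,h)]=E\Big[W\sum_{y,z\in S}Jf(y)^TH_{yz}\,Jh(z)\Big]+o(1),\qquad H_{yz}=\big(G_Q(b_{y,i},b_{z,j})\big)_{ij}.$$
Here $|H_{yz}|\le C\delta^{-2s}$ and $H_{yy}\ge0$.

Points and distinct pairs of the Poisson process have intensities $\delta^{-d}$ and $\delta^{-2d}$. So the terms $y=z$ define a positive semidefinite matrix measure with density at most $C\delta^{-d-2s}$. The terms $y\ne z$ define a matrix measure with density at most $C\delta^{-2d-2s}$, which vanishes for $|y-z|\le\delta$. Let $a_\delta,k_\delta$ be weak-star limits of these densities along a sequence $\epsilon\to0$, and pass to the limit in (3). ∎

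### 4.2 Two exceptional orders.

Extend all forms bilinearly to complex functions, and let $e_\xi(x)=e^{2\pi i\xi\cdot x}$. For a smooth $\varphi$ supported in the unit ball, with Fourier transform $\hat\varphi$, define
$$(\varphi_\delta B)(f,h)=\sum_{\xi\in\mathbb Z^d}\delta^d\hat\varphi(\delta\xi)\,B(e_\xi f,e_{-\xi}h).$$
The weights are the Fourier coefficients of $\varphi(\cdot/\delta)$. So this operation replaces $f(x)h(y)$ by $\varphi((x-y)/\delta)f(x)h(y)$, and it picks out the action of $B$ at distances below $\delta$. Since $\|e_\xi f\|_s\le C(1+|\xi|)^s\|f\|_s$ and $\hat\varphi$ decays rapidly,
$$\|\varphi_\delta B\|\le C_\varphi\,\delta^{-2s}\|B\|.\tag{4}$$

**Theorem 10** (Cost of any other order). *Let Assumptions 2 and 8 hold. Suppose that, at some $P$,*
$$G_P(e_\xi,e_{-\xi})=\pi(\xi)+(\lambda+o(1))|\xi|^{2\sigma}\qquad\text{as }|\xi|\to\infty,$$
*where $\pi$ is a polynomial of degree at most two, $\lambda\ne0$, $\sigma>-d/2$ and $\sigma\notin\{0,1\}$. Then, for all large $n$,*
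$$R_n\ge c\,n^{-4(s-\sigma)/d}.$$
*In particular, in every dimension, if $G_P(e_\xi,e_{-\xi})\sim\lambda|\xi|^{2s}$ with $\lambda>0$ at some $P$ and $R_n\to0$, then $s=0$ or $s=1$.*

*Proof.* Choose $\varphi$ whose derivatives of order at most two vanish at zero and for which $\int\hat\varphi(\xi)|\xi|^{2\sigma}d\xi\ne0$. If there were no such $\varphi$, the Fourier transform of $|\xi|^{2\sigma}$, being homogeneous, would be supported at zero and have order at most two. Then $|\xi|^{2\sigma}$ would be a polynomial of degree at most two, which is excluded.

The form $L_\delta$ takes at most one derivative in each variable and evaluates on the diagonal, so $\varphi_\delta L_\delta=0$. The support of $k_\delta$ gives $\varphi_\delta K_\delta=0$. By Lemma 9 and (4),
$$|(\varphi_\delta G_P)(1,1)|\le C\delta^{-2s}R_n .$$

On the other hand, $\pi$ contributes nothing to the sum that defines $(\varphi_\delta G_P)(1,1)$, again because the derivatives of $\varphi$ vanish. Since $2\sigma>-d$, convergence of Riemann sums gives
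$$\delta^{2\sigma}(\varphi_\delta G_P)(1,1)\to\lambda\int\hat\varphi(\xi)|\xi|^{2\sigma}d\xi .\tag{5}$$
Hence $R_n\ge c\,\delta^{2(s-\sigma)}$. Take $\delta=(c_0/n)^{2/d}$. ∎

### 4.3 Structure.

Fix a smooth even $\rho$ with $0\le\rho\le1$, equal to one near zero and supported in the unit ball.

**Theorem 11** (Reweighting, transport and aggregates). *Let Assumptions 2 and 8 hold. Suppose $R_n=O(n^{-\kappa})$ with $\kappa>4s/d$, and put $\gamma=\kappa d/2-2s$. Then at every $P$,*
$$G_P(f,h)=\int Jf^{\,T}dM_P\,Jh+K_P(f,h),$$
*where $M_P$ is a finite positive semidefinite matrix measure and:*

*(i) $\|\rho_\delta K_P\|\le C\delta^\gamma$ for all small $\delta$;*

*(ii) for every $N\ge1$, some form of rank at most $N$ is within $CN^{-\gamma/(d(4+\kappa))}$ of $K_P$.*

*Property (i) determines the two summands uniquely. If also $G_Q(f,f)\le C\,Q|Jf|^2$ for all $Q$ and $f$, then $M_P$ can be taken to have a bounded density with respect to $P$.*

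At the root-$n$ rate, the exponent in (ii) is $(1-8s/d)/18$. It stays away from zero as the dimension grows.

*Proof.* Lemma 9 gives $\|G_P-B_\delta\|\le C\delta^{\kappa d/2}$. For $\delta'\ge\delta$ we have $\rho_\delta B_{\delta'}=L_{\delta'}$. Hence, by (4),
$$\|L_\delta-L_{2\delta}\|=\|\rho_\delta(B_\delta-B_{2\delta})\|\le C\delta^\gamma .$$
Along dyadic $\delta$, the forms $L_\delta$ therefore converge to a form $L$, with $\|L-L_\delta\|\le C\delta^\gamma$.

Sum $Jf\,Jf^T$ over the functions $1$, $\cos2\pi x_i$ and $\sin2\pi x_i$, $1\le i\le d$. The result dominates the identity matrix at every point. Thus $\int\operatorname{tr}a_\delta\,dx\le C\|L_\delta\|\le C$. A subsequence of the measures $a_\delta\,dx$ converges weakly to a positive semidefinite measure $M_P$, and $L(f,h)=\int Jf^TdM_P\,Jh$. Put $K_P=G_P-L$.

Given $\delta$, take a dyadic $\delta'\in[\delta,2\delta)$. Since $\rho_\delta L=L$,
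$$\rho_\delta K_P=\rho_\delta(G_P-B_{\delta'})+(L_{\delta'}-L).$$
This proves (i). In any decomposition that satisfies (i), the first summand is $\lim_{\delta\to0}\rho_\delta G_P$. This proves uniqueness.

For dyadic $\delta$ we have $\|K_P-K_\delta\|\le C\delta^\gamma$. Truncate the singular value expansion of $k_\delta$ after $N$ terms. The error in $L^2$ operator norm is at most $\|k_\delta\|_{L^2}N^{-1/2}$. So $K_P$ is within
$$C\delta^\gamma+C\delta^{-2d-2s}N^{-1/2}$$
of a form of rank at most $N$. Choosing $\delta$ of order $N^{-1/(d(4+\kappa))}$ gives (ii).

Finally, assume the additional bound and return to Step 3 of Lemma 9. On $\mathcal E$, for $\epsilon$ small relative to $\delta$, we have $|H_{yy}|\le C\sum_iQ|Jb_{y,i}|^2\le C\delta^d$. So $a_\delta$ is bounded uniformly in $\delta$, and $M_P$ has a bounded density. ∎

## 5. Regular policy metrics

We turn to the Hilbert space setting of [17]. Let $\mathcal P_+$ be the set of all almost everywhere positive densities on $[0,1]$, with the Hellinger topology. Identify a score $u$ at $P$ with $u\sqrt p\in L^2[0,1]$. The gradient operator, which maps influence functions to policy gradients, becomes an operator $A_P$ on $L^2[0,1]$ once we set $A_P\sqrt p=0$. For bounded measurable $f,h$,
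$$G_P(f,h)=\langle f\sqrt p,\;A_P\,h\sqrt p\rangle .$$

**Assumption 12** (Regularity). Each $A_P$ is bounded and self-adjoint, and is positive with bounded inverse on the orthogonal complement of $\sqrt p$. The map $P\mapsto A_P$ is continuous in operator norm.

Let $L^\infty+\mathcal K$ be the set of sums of a bounded multiplication operator and a compact operator. It is norm closed, being the sum of a $C^*$-algebra and a closed ideal. We use the following theorem of Johnson and Parrott (1972) [11]: *a bounded operator on $L^2[0,1]$ whose commutator with every bounded multiplication operator is compact belongs to $L^\infty+\mathcal K$.* It applies to real operators by complexification.

**Theorem 13** (Gradient operators of estimable metrics). *Let Assumption 12 hold and let $0<r_n\to0$. Suppose that, for each bounded $f$, there are estimators with $T_n-G_P(f,f)=O_P(r_n)$ at every $P\in\mathcal P_+$. Then $A_P\in L^\infty+\mathcal K$ for every $P$.*

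*Conversely, fix $P_0$. Let $A\in L^\infty+\mathcal K$ be self-adjoint, annihilate $\sqrt{p_0}$, and be positive with bounded inverse on its orthogonal complement. Then some metric satisfying Assumption 12 has $A_{P_0}=A$ and satisfies the hypothesis above with $r_n=n^{-1/2}$.*

*Proof. Step 1: uniformity on a ball.* The measure of $\{p=0\}$ is upper semicontinuous in $p$. So $\mathcal P_+$ is a $G_\delta$ subset of the complete separable space of densities, and Baire's theorem applies to it. Let $\mathcal V$ be a nonempty open set on which $\|A_P\|\le C$. Write $G_P(f)=G_P(f,f)$.

For fixed $f$, the sets
$$\big\{P:\ P^n(|T_n-G_P(f)|>kr_n)\le1/40\text{ for all }n\big\},\qquad k=1,2,\dots,$$
are closed and cover $\mathcal P_+$. One of them contains a ball $\mathcal B\subset\mathcal V$ from a fixed countable base.

Each $f$ thus has an associated pair $(\mathcal B,k)$, and there are countably many pairs. By Baire's theorem in $L^\infty$, one pair serves a dense subset of a ball about some $f_0$. Approximating separately for each $n$, we can estimate $G_P(f)$ for every $f$ in that ball to within $(k+1)r_n$, with probability at least $39/40$ throughout $\mathcal B$. Now use scaling and the identity
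$$2G_P(f,h)=G_P(f_0+f+h)-G_P(f_0+f)-G_P(f_0+h)+G_P(f_0),$$
and take medians over independent blocks. We obtain:

> (∗) For every $\eta>0$ there is $n$ such that each $G_P(f,h)$ with $|f|,|h|\le1$ can be estimated from $n$ observations to within $\eta$, with probability at least $1-\eta$, for all $P\in\mathcal B$.

*Step 2: distinct groups interact compactly.* Fix $P\in\mathcal B$. Choose $t>0$ so that $\mathcal B$ contains all members of $\mathcal P_+$ within total variation distance $3t$ of $P$. Let $U_1,U_2$ be disjoint sets whose union $U$ has $P(U)\le t$. We claim that $1_{U_1}A_P1_{U_2}$ is compact.

Suppose not. The polar decomposition then gives $c_1>0$ and orthonormal sequences $u_k$ supported in $U_1$ and $v_k$ supported in $U_2$, with $\langle u_k,A_Pv_k\rangle\ge2c_1$. Choose $0<\tau\le\min(t,1/2)$ so that $\|A_{P'}-A_P\|\le c_1$ whenever $P'$ is within distance $\tau$ of $P$. For an integer $\ell$ and independent random signs $\zeta_k$, put
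$$p'=(1-\tau)p+\frac\tau{2\ell}\sum_{k\le\ell}(u_k^2+v_k^2),\qquad f=\frac{\sum_{k\le\ell}\zeta_ku_k}{\sqrt{\ell p'}},\qquad h=\frac{\sum_{k\le\ell}\zeta_kv_k}{\sqrt{\ell p'}} .$$
Then $\tau\le P'(U)\le2t$ and
$$E_\zeta G_{P'}(f,h)=\frac1\ell\sum_{k\le\ell}\langle u_k,A_{P'}v_k\rangle\ge c_1.\tag{6}$$
The functions $f,h$ are bounded. At every point, $E_\zeta f^4$ and $E_\zeta h^4$ are at most $12/\tau^2$.

Partition $U_1$ and $U_2$ into finitely many cells on which all the bounded functions $u_k/\sqrt{p'}$ and $v_k/\sqrt{p'}$, $k\le\ell$, vary by at most $\epsilon$. Draw $Y_1,\dots,Y_m$ independently from $P'(\cdot\mid U)$, independently of $\zeta$. Define
$$Q=\epsilon P'+(1-\epsilon)\Big[P'|_{U^c}+\frac{P'(U)}m\sum_{i=1}^mP'(\cdot\mid\text{cell of }Y_i)\Big].$$
Both $P'$ and $Q$ lie in $\mathcal B$, and $EQ=P'$. As in Lemma 4, the marginal law of $n$ draws from $Q$ is within $n^2/m$ of $P'^n$.

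Replace $f,h$ on each occupied cell by their values at a sample point in that cell, and by zero elsewhere. This changes them by $o(1)$ in $L^2(Q)$ as $\epsilon\to0$, uniformly in $Y$ and $\zeta$. The form $G_Q$ is bounded by $C$ on pairs of indicators, and $fh=0$. Hence
$$|E_\zeta G_Q(f,h)|\le C\sum_{i\ne j}|E_\zeta f(Y_i)h(Y_j)|+o(1).$$
By orthonormality, each summand has second moment $1/(\ell P'(U)^2)$. Therefore
$$|E\,G_Q(f,h)|\le\frac{Cm^2}{\tau\sqrt\ell}+o(1).\tag{7}$$

To compare (6) and (7), truncate $f,h$ at $\pm b$. By the fourth moment bound and $EQ=P'$, this changes both expectations by at most $C_\tau/b$. For each $\zeta$, apply (∗) to the truncated functions under both $Q$ and $P'$. The two sensitivities differ by at most $2\eta b^2$, except with probability $2\eta+n^2/m$. They always differ by at most $Cb^2$. Letting $\epsilon\to0$, we obtain
$$c_1\le\frac{C_\tau}b+Cb^2\Big(\eta+\frac{n^2}m\Big)+\frac{Cm^2}{\tau\sqrt\ell}.$$
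Choose $b$, then $\eta$ and the corresponding $n$, then $m$, then $\ell$. The right side can be made arbitrarily small, which is a contradiction.

*Step 3: conclusion.* Split any Borel set $E$ and its complement into finitely many pieces of $P$-measure at most $t/2$. Step 2 shows that $1_EA_P1_{E^c}$ is compact, and so is the commutator of $A_P$ with $1_E$. Simple functions are dense in $L^\infty$, so the Johnson–Parrott theorem gives $A_P\in L^\infty+\mathcal K$ on $\mathcal B$. Every nonempty open set contains such a ball $\mathcal B$. Norm continuity extends the conclusion to every $P$.

*Step 4: converse.* Let $\Pi_P$ be the projection onto the orthogonal complement of $\sqrt p$. Take $c>0$ with $A\ge c\Pi_{P_0}$. The square root of $A-c\Pi_{P_0}$ belongs to the $C^*$-algebra $L^\infty+\mathcal K$. So it equals $w+\sum_jK_j$, where $w\in L^\infty$, $\sum_j\|K_j\|<\infty$, and $K_j$ has kernel
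$$\sqrt{p_0(x)}\,\phi_j(x)^TC_j\,\phi_j(y)\sqrt{p_0(y)}$$
for a finite vector $\phi_j$ of bounded functions and a matrix $C_j$.

Define $K_j(P)$ by replacing $p_0$ with $p$. It is norm continuous in $P$, and its norm is a continuous function of the matrix $P\phi_j\phi_j^T$. Let $\Delta(P)$ be the Kolmogorov distance from $P$ to $P_0$, and put
$$\chi_j(P)=\Big(1-\frac{\Delta(P)+|(P-P_0)\phi_j\phi_j^T|}{\epsilon_j}\Big)_+ .$$
Choose $\epsilon_j\downarrow0$ so small that $\|K_j(P)\|\le\|K_j\|+2^{-j}$ whenever $\chi_j(P)>0$. Set
$$F_P=w+\sum_j\chi_j(P)K_j(P),\qquad A_P=c\,\Pi_P+\Pi_PF_P^*F_P\Pi_P .$$
The series converges uniformly. Thus Assumption 12 holds, and $A_{P_0}=A$.

Where $\Delta$ is bounded away from zero, only finitely many terms are present. There $G_P(f,f)$ is a Lipschitz function of $\Delta(P)$ and finitely many bounded means, each of which has a root-$n$ consistent sample analogue. Report $G_{P_0}(f,f)$ if the sample value of $\Delta$ is at most $n^{-1/4}$, and report the sample analogue of $G_P(f,f)$ otherwise. This estimator is root-$n$ consistent at every $P$. ∎

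## 6. Examples

### 6.1 Policy measure.

The metric $\int u^2\,dQ$ on scores, proposed in [17], has
$$G_P(f,f)=\min_c\int(f-c)^2\,\frac{p^2}{q}\,dx .$$
For a fixed smooth positive $q$, the integral is not affine in $p$. By Theorem 6(a), some sensitivity has no uniformly consistent estimator. This is an obstruction of the kind found in [20]. It does not conflict with the consistency theorem of [17], which assumes a consistent estimator of $p/q$ at the given $P$.

Now allow any smooth positive cost density $q(x,p(x))$. By Theorem 6, the metric is feasible and estimable exactly when $q=p/w(x)$ for a fixed smooth positive $w$. Cost must be attached to individuals, and not to regions of the sample space.

### 6.2 Finite counterfactuals.

For the metrics (2), the whole policy path is estimable. Take the control $Ph$. Let $X_t(x)$ solve $\dot X_t=\beta\nabla h(X_t)$ with $X_0(x)=x$, and put $W_t=\exp\{\alpha\int_0^th(X_r)\,dr\}$. Define
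$$P_tf=\frac{P[f(X_t)W_t]}{P[W_t]} .$$
Differentiation gives $\frac d{dt}P_tf=G_{P_t}(f,h)$. For each $t$, this counterfactual is a ratio of bounded means with denominator bounded away from zero. Its sample analogue is uniformly root-$n$ consistent in every dimension.

### 6.3 A fractional metric and sharpness.

Let $0<\sigma<s\le1$ and $u_t(x,y)=1\{|x-y|\le t\}/(vt^d)$. Define
$$G_P(f,h)=\mathrm{Cov}_P(f,h)+\int_0^{1/4}\frac{P^2\big[u_t\,(f(x)-f(y))(h(x)-h(y))\big]}{\max(1,P^2u_t)}\,\frac{dt}{t^{1+2\sigma}} .$$

**Proposition 14.** *This form satisfies Assumptions 2 and 8. If $d>8(s-\sigma)$, then $R_n\asymp n^{-4(s-\sigma)/d}$. If $d<8(s-\sigma)$, then $R_n=O(n^{-1/2})$. The decomposition of Theorem 11 fails at the uniform distribution.*

Taking $\sigma$ small shows that, for $0<s\le1$, Theorem 11 fails for every $\kappa\le1/2$ with $\kappa<4s/d$. The boundary case $\kappa=4s/d$ is not decided here.

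*Proof.* Let $\|f\|_s,\|h\|_s\le1$. The ratio in the integrand is at most $Ct^{2s}$, which gives Assumption 8. If $h\ge0$ and $P_kh\to0$, the numerator with $f=h$ tends to zero for each $t$. Dominated convergence gives Assumption 2.

At the uniform distribution $P^2u_t=1$. Rescaling $t$ by $|\xi|$ gives $G_P(e_\xi,e_{-\xi})\sim\lambda|\xi|^{2\sigma}$ with $\lambda>0$. Theorem 10 supplies the lower bound on $R_n$. The limit (5) also holds with $\rho$ in place of $\varphi$, since there is no polynomial part here, and
$$\int\hat\rho(\xi)|\xi|^{2\sigma}d\xi=c\int(1-\rho(z))|z|^{-d-2\sigma}dz>0 .$$
So $(\rho_\delta G_P)(1,1)\to\infty$, which rules out the decomposition.

For the upper bound, put $m_t=\max(1,P^2u_t)$. Cover a ball of radius $t$ by boundedly many sets of diameter at most $t$. Each has squared $P$-mass at most $vt^dm_t$. Hence
$$\sup_x\int u_t(x,y)\,dP(y)\le Ct^{-d/2}m_t^{1/2}.$$
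By Hoeffding's variance formula, a U-statistic whose kernel is bounded in absolute value by $u_t$ has variance at most
$$C\big(m_t^{3/2}\,t^{-d/2}/n+m_t\,t^{-d}/n^2\big).$$
For $t^{-d/2}\le n$, its standard deviation is therefore at most $Cm_t\,n^{-1/2}t^{-d/4}$.

Replace both $P^2$ integrals in the ratio by U-statistics. The estimated ratio is still at most $Ct^{2s}$ in absolute value. Its mean absolute error is thus at most $Ct^{2s}\min(1,n^{-1/2}t^{-d/4})$. Using the sample covariance for the first term, we obtain
$$R_n\le Cn^{-1/2}+C\int_0^{1/4}\min(1,n^{-1/2}t^{-d/4})\,t^{2(s-\sigma)-1}dt .$$
Splitting the integral at $t=n^{-2/d}$ gives both stated rates. ∎
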